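# Sharp Distribution-Free Coverage Guarantees for Split Conformal Prediction with Tunable Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When prediction sets must respect a size budget, split conformal prediction has to use a different level at each test input, and its usual guarantee is lost. Tunable-sCP (TsCP) comes with an identity for the marginal coverage of such sets. The terms of this identity are unknown, and they are estimated under a density-ratio assumption. We show that this assumption excludes classification and that the existing estimator can be inconsistent without it. We then give two guarantees that do not need it. First, for every input-dependent level and every distribution, the coverage given the calibration data is, with probability $1-\beta$, at least the coverage observed on those same data minus $\sqrt{\log(1/\beta)/(2n)}$. The worst-case law of the shortfall is exactly that of the one-sided Kolmogorov–Smirnov statistic, for every $n$. The result extends to hard size constraints, a single calibration split, and exchangeable data. Second, we construct an estimator of the marginal coverage of TsCP with root mean squared error at most $9/\sqrt n$ for every distribution without score ties. This rate is minimax optimal.

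## 1 Introduction

Split Conformal Prediction (sCP) thresholds a nonconformity score at an empirical quantile of held-out scores (Papadopoulos et al., 2002). Its coverage is well understood when all test inputs share one level. Given the calibration data, the coverage has a Beta law (Vovk, 2012). Confidence bands allow the common level to be chosen after seeing the data (Sarkar & Kuchibhotla, 2023), and analogous bounds hold for finite exchangeable test batches (Gazin et al., 2024).

In the Tunable Prediction Set Size (TPSS) problem, the user fixes a size budget and the level varies with the input, so these results do not apply. Backward Conformal Prediction (Gauthier et al., 2025) and its refinement by Liu et al. (2026) use e-values instead. They bound miscoverage by the expected level, up to a first-order approximation. A corrected bound avoids this approximation. For a fixed budget and under a nondegeneracy condition, it reduces to the miss rate of a set that does not depend on the calibration data (Meghrazi & Li, 2026).

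The closest work is TsCP (Anonymous, 2026), which stays within sCP by choosing the level on one sample and the quantile on another. Its main result, Theorem 4.2, states that the marginal coverage is

$$\theta=1-\mathbb E[\alpha_\delta(X_0)]-\mathbb E[\Delta_{\delta,n}(\mathcal C_a)].\tag{1}$$

The correction $\Delta_{\delta,n}$ depends on the unknown distribution, and no bound on it is given. Theorems 5.2 and 5.3 make (1) usable through a leave-one-out (LOO) estimator. They require a density-ratio condition, Assumption 5.1, whose relaxation is left open. Size control (Theorem 4.4) is asymptotic and needs further regularity. Throughout, statements with decimal numbers are those of Anonymous (2026).

**Contribution.** We replace (1) by computable finite-sample guarantees that need none of these regularity conditions.

1. In Section 3, we determine exactly when the existing LOO estimator is consistent.
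2. In Section 4, we bound the coverage of the sets actually deployed, for any input-dependent level, and find the exact worst case. The bound covers TsCP and two variants that never exceed the budget.
3. In Section 5, we estimate the quantity $\theta$ in (1) at the minimax rate without Assumption 5.1.

The main tool is classical. We use a case of the predictable sampling theorem of Kallenberg (1988), with the two-ended rearrangement known from proofs of Sparre Andersen's identity (see Kallenberg, 2002). Our extremal example rests on a path identity closely related to that of Bertoin (1993). What we add is the observation that conformal sets with input-dependent levels are predictable *in the order of the scores*, together with its consequences. Proofs are in the Appendix.

## 2 Preliminaries

We condition on the training data and take all maps to be measurable. Write $z=(x,y)$, and let $s(z)\in\mathbb R$ be the score. For i.i.d. data, $P$ is the law of $Z$, and $\mu$ and $F$ are the law and CDF of $s(Z)$. The size $|\cdot|$ is a measure on $\mathcal Y$, and $\mathrm{clip}(t;a,b)=\min\{\max\{t,a\},b\}$.

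**sCP with a level function.** Let $\mathcal C=\{Z_1,\dots,Z_n\}$ be a calibration set. Let $\hat q(\alpha)$ be its $\lceil(n+1)(1-\alpha)\rceil$-th smallest score, the $(n+1)$-st being $+\infty$. A *level function* $\alpha:\mathcal X\to(0,1)$ defines $C(x)=\{y:s(x,y)\le\hat q(\alpha(x))\}$. Equivalently,

$$y\in C(x)\iff B(z)<k(x),\tag{2}$$

where $B(z)=\#\{i:s(Z_i)<s(z)\}$ and $k(x)=\lceil(n+1)(1-\alpha(x))\rceil$.

**Tunable-sCP.** Fix a budget $\mathcal S(x)$, a slack $\delta\ge0$ and a truncation $\varepsilon\in(0,1/2)$. Put

$$N_x(t)=|\{y:s(x,y)\le t\}|,\qquad J_x=\{t\in(-\infty,\infty]:N_x(t)\le\mathcal S(x)-\delta\}.$$

The set $J_x$ of feasible thresholds is closed downward. TsCP uses two samples $\mathcal C_a$ and $\mathcal C_c$ of size $n$. Its level $\alpha_\delta(x)$ is the smallest $\alpha\in[\varepsilon,1-\varepsilon]$ whose $\mathcal C_a$-quantile lies in $J_x$, or $1-\varepsilon$ if there is none. Its set $C_\delta(x)$ is (2) with this level and $\mathcal C=\mathcal C_c$.

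Let $A(x)=\#\{Z\in\mathcal C_a:s(Z)\in J_x\}+\mathbf 1\{\infty\in J_x\}$. A level $\alpha$ is feasible exactly when $\alpha\ge1-A(x)/(n+1)$. Hence TsCP has

$$k(x)=\mathrm{clip}(A(x);k_-,k_+),\qquad k_-=\lceil(n+1)\varepsilon\rceil,\quad k_+=\lceil(n+1)(1-\varepsilon)\rceil.\tag{3}$$

We write $\theta=\mathbb P(Y_0\in C_\delta(X_0))$, $u(z)=F(s(z))$ and $v(z)=\mu(J_x)$. Assumption 4.1 says that the data are i.i.d. and $F$ is continuous. Under it, $u(Z)$ is uniform on $[0,1]$.

**Kolmogorov–Smirnov statistics.** Let $G_n$ be the empirical CDF of $n$ independent uniform variables on $[0,1]$. Set $D_n^+=\sup_w(G_n(w)-w)$ and $D_n=\sup_w|G_n(w)-w|$, with $w\in[0,1]$. Massart (1990) proved that

$$\mathbb P(D_n>t)\le2e^{-2nt^2}\ \text{ for all }t>0,\qquad\mathbb P(D_n^+>t)\le e^{-2nt^2}\ \text{ if }t\ge\sqrt{\log2/(2n)}.\tag{4}$$

Let $\Omega$ be the set of binary strings with $n$ ones and $m$ zeros. For $\eta\in\Omega$, put

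$$\Gamma_\eta(j)=\sum_{t\le j}\Big(\frac{\eta_t}{n}-\frac{1-\eta_t}{m}\Big),\qquad0\le j\le n+m.$$

The one-sided two-sample statistic is $D^+_{n,m}=\max_j\Gamma_\eta(j)$, with $\eta$ uniform on $\Omega$.

## 3 Limits of the Existing Coverage Analysis

**Why Assumption 5.1 excludes classification.** The assumption requires the law of $s(Z)$ given $X=x$ to have a uniformly bounded density with respect to $\mu$. With finitely many labels and a deterministic score, this conditional law is purely atomic. Under Assumption 4.1, $\mu$ has no atoms. The two assumptions therefore cannot hold together.

**Why the assumption cannot simply be dropped.** Let $\hat\theta^{\rm LOO}=1-\hat\alpha_\delta-\hat\Delta_{\delta,n}$ be the estimator of Anonymous (2026). It equals the fraction of points of $\mathcal C_a$ that are covered when each point's level is computed from the other $n-1$ points and the quantile is taken from $\mathcal C_c$.

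**Proposition 1 (Limiting error of the LOO estimator).** *Fix $P,s,\mathcal S,\delta,\varepsilon$, and suppose Assumption 4.1 holds. Let $\mathcal D=\{z:u(z)=v(z)\in(\varepsilon,1-\varepsilon)\}$. Then*

$$\lim_{n\to\infty}\mathbb E(\hat\theta^{\rm LOO}-\theta)^2=\frac1{2\pi}\iint_{\mathcal D\times\mathcal D}\arcsin\rho\big(u(z),u(z')\big)\,P(dz)P(dz'),$$

*where $\rho(u,u')=(\min\{u,u'\}-uu')/\sqrt{u(1-u)u'(1-u')}>0$. In particular, the estimator is consistent if and only if $P(\mathcal D)=0$.*

Consider classification with distinct label scores. If the true label is the first one that does not fit within $\mathcal S(x)-\delta$, then $J_x=(-\infty,s(z))$, so $u(z)=v(z)$. The estimator is thus inconsistent whenever this event has probability greater than $2\varepsilon$. The value suggested for $\varepsilon$ is $10^{-10}$.

The cause is that a perturbation of order $n^{-1/2}$ in the quantiles decides the fate of every point of $\mathcal D$. The coverage of the deployed sets can then stay far from its mean $\theta$. We therefore treat the two quantities separately.

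## 4 A Sharp Coverage Guarantee for Input-Dependent Levels

### 4.1 Methodology

A rule $H(z;\mathcal C)\in[0,1]$ is *ascending* if

$$H(z;\mathcal C)=h\big(z,\{Z_i\in\mathcal C:s(Z_i)<s(z)\}\big)$$

for a fixed function $h$ whose second argument is an unordered multiset. It is *descending* if the same holds with $>$ in place of $<$, and *one-sided* in either case. A binary rule defines the set $\{y:H((x,y);\mathcal C)=1\}$. Define

$$\hat\Theta=\frac1n\sum_{i=1}^nH(Z_i;\mathcal C),\qquad\Theta=\int H(z;\mathcal C)\,P(dz),\qquad\Theta_m=\frac1m\sum_{j=1}^mH(Z_{n+j};\mathcal C).$$

These are the coverage on the calibration set, the coverage of a new point given $\mathcal C$, and the coverage on $m$ test points. We propose to report $\hat\Theta$. Three procedures are of particular interest.

**TsCP.** By (2), every level function gives an ascending rule. This includes TsCP once we condition on $\mathcal C_a$, and then $\mathbb E\Theta=\theta$. It also includes any other way of learning the level from $\mathcal C_a$.

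**Capped TsCP.** Let $C^{\max}(x)=\{y:N_x(s(x,y))\le\mathcal S(x)\}$. This is an increasing union of sublevel sets of size at most $\mathcal S(x)$, so it meets the budget. Hence $C_\delta(x)\cap C^{\max}(x)$ always meets the budget, and it equals $C_\delta(x)$ whenever $C_\delta(x)$ does. Its rule is still ascending.

**Single-split TsCP.** Let $t(x)$ be the largest $t\in\{s(Z_1),\dots,s(Z_n),\infty\}$ with $N_x(t)\le\mathcal S(x)$, or $-\infty$ if there is none. Output $\{y:s(x,y)<t(x)\}$, which always meets the budget. A point is accepted exactly when some *larger* calibration score, or $\infty$, is an affordable threshold. The rule is therefore descending. Up to labels on the boundary, this is the procedure that Section 3 of Anonymous (2026) sets aside because the rank argument fails for it.

### 4.2 Theoretical Analysis

**Theorem 2 (Coverage guarantee).** *Let $H$ be a binary one-sided rule. Ties among the scores are allowed.*

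*(a) Suppose the data are i.i.d., and let $M=n\hat\Theta$. Then $(M,\Theta)$ can be coupled with the order statistics of $n$ independent uniform variables so that*

$$W_{(M)}\le\Theta\le W_{(M+1)},\qquad\text{where }W_{(0)}=0,\ W_{(n+1)}=1.\tag{5}$$

*Consequently, for every $t\ge0$,*

$$\mathbb P(\hat\Theta-\Theta>t)\le\mathbb P(D_n^+>t),\qquad\mathbb P(|\hat\Theta-\Theta|>t)\le\mathbb P(D_n>t).$$

*(b) If $Z_1,\dots,Z_{n+m}$ are exchangeable, then $\mathbb P(\hat\Theta-\Theta_m>t)\le\mathbb P(D^+_{n,m}>t)$ for every $t\ge0$.*

The proof is in Appendix A.2. For each $n$, a single level function attains both one-sided bounds at all $t$.

**Theorem 3 (Exact worst case).** *Let $\mathcal X=[0,1)$, $Y=X$, $s(x,y)=y$ and $\alpha(x)=1-(\lfloor nx\rfloor+1)/(n+1)$.*

*(a) If the $X_i$ are i.i.d. uniform, then $\hat\Theta-\Theta$ has the law of $D_n^+$.*

*(b) If $(X_1,\dots,X_{n+m})$ is a uniformly random ordering of $\{j/(n+m):0\le j<n+m\}$, then $\hat\Theta-\Theta_m$ has the law of $D^+_{n,m}$.*

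The proof is in Appendix A.3. Combining Theorem 2(a) with (4) gives our replacement for (1).

**Corollary 4 (Coverage guarantee under a size budget).** *Suppose only that the data are i.i.d. Let $C$ be any of the three procedures of Section 4.1, with any budget, slack and truncation. For every $n$ and $\beta\in(0,1/2]$, with probability at least $1-\beta$,*

$$\mathbb P\big(Y_0\in C(X_0)\mid\text{calibration data}\big)\ \ge\ \frac1n\sum_{i=1}^n\mathbf 1\{Y_i\in C(X_i)\}-\sqrt{\frac{\log(1/\beta)}{2n}}.$$

*The sum runs over the sample that supplies the quantiles. The capped and single-split procedures also satisfy $|C(x)|\le\mathcal S(x)$ for every $x$.*

**Discussion of the bound.** For $n=1000$ and $\beta=0.05$, the margin is below $0.039$. It is the margin that Hoeffding's inequality gives for a set fixed in advance. A user who only wants to fill the budget can output such a set, namely $C^{\max}$, as Gauthier et al. (2025) remark. Corollary 4 shows that the same margin holds for sets cut at conformal quantiles and assessed on the data that produced those quantiles.

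Theorem 3 is a worst case over level functions. The constant $2$ in the exponent of (4) is also optimal for TsCP itself. Indeed, if the scores are uniform and $J_x=(-\infty,1/2]$ for all $x$, the Beta law gives $\sqrt n(\hat\Theta-\Theta)\Rightarrow N(0,1/4)$.

**Other confidence bands.** Suppose that $\mathbb P(W_{(j)}\ge\ell_j\text{ for all }0\le j\le n)\ge1-\beta$. Then (5) gives $\mathbb P(\Theta\ge\ell_M)\ge1-\beta$. The bands that Sarkar & Kuchibhotla (2023) use for a common level therefore apply unchanged to a level function. Some of them are much narrower when coverage is close to one.

**Covariate shift.** Let the test law be $P'(dz)=w(x)P(dz)$, with $w\le\bar w$ known. Following the rejection sampling idea of Park et al. (2022), mark each calibration point with probability $w(X_i)/\bar w$. Given the marks and the unmarked points, the marked points are i.i.d. from $P'$, and $H$ is a one-sided rule in them. Corollary 4 thus bounds the coverage of the same sets under $P'$, with the average and $n$ referring to the marked points.

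## 5 Estimating the Marginal Coverage without Assumption 5.1

### 5.1 Methodology

The LOO estimator fails because it inherits the noise of one particular split. We pool the two samples and average over this noise analytically.

Write $\mathcal C_a\cup\mathcal C_c=\{Z_1,\dots,Z_{2n}\}$. For each $z$, define a sign and an interval by

$$\big(b(z),I(z)\big)=\begin{cases}\big(+1,\ J_x\cap(s(z),\infty)\big)&\text{if }s(z)\in J_x,\\ \big(-1,\ (-\infty,s(z))\setminus J_x\big)&\text{otherwise.}\end{cases}$$

Let $T(z)=\#\{j\le2n:s(Z_j)\in I(z)\}$. This counts the scores between $s(z)$ and the budget threshold at $x$. Let $\hat u_i$ be the rank of $s(Z_i)$ in the pooled sample, divided by $2n+1$. With $\Phi$ the standard normal CDF, put

$$\Psi=\Phi-\tfrac12,\qquad\chi(u)=\mathbf 1\{\varepsilon<u<1-\varepsilon\},\qquad\omega(u)=\sqrt{8nu(1-u)}.$$

Our estimator is

$$\tilde\theta=\frac12+\frac1{2n}\sum_{i=1}^{2n}\chi(\hat u_i)\,b(Z_i)\,\Psi\!\left(\frac{T(Z_i)}{\omega(\hat u_i)}\right).\tag{6}$$

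It has no tuning parameter and uses no additional data. It requires one sort, and one binary search per point.

### 5.2 Theoretical Analysis

**Theorem 5 (Convergence rate and variance).** *Under Assumption 4.1 alone, for every $n,P,s,\mathcal S,\delta,\varepsilon$,*

$$\mathbb E(\tilde\theta-\theta)^2\le\frac{81}{n}.$$

*Moreover, there is an absolute constant $C_0$ such that, for every $\beta\in(0,1)$, we have $|\tilde\theta-\theta|\le C_0\log(2/\beta)/\sqrt n$ with probability at least $1-\beta$.*

The proof, in Appendix A.4, splits (6) into an ascending and a descending rule and applies Theorem 2 to each. Theorem 5 gives the coverage estimation rate of Theorem 5.2 and the variance bound of Theorem 5.3, uniformly over distributions and including classification.

**Proposition 6 (Lower bounds).** *Consider estimators based on $2n$ i.i.d. observations, with $n$ sufficiently large.*

*(a) For fixed $\delta$ and $\varepsilon$, there are a score and a budget for which every estimator of $\theta$ has worst-case root mean squared error at least $c_\varepsilon/\sqrt n$, with $c_\varepsilon>0$. This holds even under Assumption 5.1.*

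*(b) For the level function of Theorem 3, every estimator of the marginal coverage errs by at least $0.06$ with probability at least $1/4$, under some distribution satisfying Assumption 4.1.*

The proof is in Appendix A.5. Part (a) shows that the rate in Theorem 5 is optimal. Part (b) shows that Theorem 5, unlike Theorem 2, cannot be extended to all level functions.

## 6 Conclusion

For any input-dependent level, the calibration set certifies the coverage of the conformal sets built from it, and the worst-case shortfall has exactly the one-sided Kolmogorov–Smirnov law. This allows hard size control within sCP, with no slack and no second split. The marginal coverage of TsCP can also be estimated at the optimal rate without a density-ratio assumption.

Two limitations remain. The constant in Theorem 5 is not optimized and is conservative at moderate $n$. Our guarantees also concern a budget fixed in advance. A finite list of budgets is handled by a union bound, but we do not prove a bound that is uniform over a continuum of budgets.

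## Appendix A: Theoretical Proofs

### A.1 Proof of the Limiting LOO Error (Proposition 1)

Write $\mathcal C_a=\{Z_1^a,\dots,Z_n^a\}$, and let $A_i$ be $A(X_i^a)$ computed without $Z_i^a$. The argument for (3) shows that the $i$-th LOO level is $\mathrm{clip}(1-A_i/n;\varepsilon,1-\varepsilon)$. Hence $\hat\theta^{\rm LOO}=n^{-1}\sum_iV_i$, where

$$V_i=\mathbf 1\{B(Z_i^a)<k_i\},\qquad k_i=\mathrm{clip}\big(\lceil(n+1)A_i/n\rceil;k_-,k_+\big).$$

Note that $|k_i-k(X_i^a)|\le1$.

Condition on $Z_1^a=z_1$ and $Z_2^a=z_2$, and write $u_i=u(z_i)$, $v_i=v(z_i)$. Excluding a null set, assume $u_i\notin\{\varepsilon,1-\varepsilon\}$. Then $B(z_i)\sim\mathrm{Bin}(n,u_i)$, and $A(x_i)$ is an independent $\mathrm{Bin}(n-2,v_i)$ variable plus a bounded term.

If $z_i\notin\mathcal D$, then $u_i\ne\mathrm{clip}(v_i;\varepsilon,1-\varepsilon)$. By the law of large numbers, $V_i$ converges in probability to $\iota(z_i):=\mathbf 1\{u_i<\mathrm{clip}(v_i;\varepsilon,1-\varepsilon)\}$.

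If $z_i\in\mathcal D$, set $\iota(z_i)=1/2$. The clipping is inactive with probability tending to one, and $(k_i-B(z_i))/\sqrt{2nu_i(1-u_i)}\Rightarrow N(0,1)$.

If both points lie in $\mathcal D$, the convergence is joint. The limiting correlation is $\rho(u_1,u_2)$, because the counts are taken over nested half-lines. Two standard jointly normal variables with correlation $\rho$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin\rho$. In all cases, therefore,

$$\mathbb E[V_1V_2\mid z_1,z_2]\to\iota(z_1)\iota(z_2)+\frac{\arcsin\rho(u_1,u_2)}{2\pi}\mathbf 1\{z_1,z_2\in\mathcal D\}.$$

The same argument with one point shows that $\mathbb EV_1$ and $\theta$ both tend to $\int\iota\,dP$. Since $\mathrm{Var}(\hat\theta^{\rm LOO})=\mathrm{Cov}(V_1,V_2)+O(1/n)$, dominated convergence gives the formula. The error is bounded, so it tends to zero in probability if and only if it does so in mean square. ∎

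### A.2 Proof of the Coverage Guarantee (Theorem 2)

Replacing $s$ by $-s$ if necessary, assume that $H$ is ascending. We prove (b) first.

**Step 1: Reduction to a random string.** Let $L=n+m$. Sort the $L$ points by score, breaking ties with i.i.d. uniform marks, and call the sorted list $z_1,\dots,z_L$. Let $\xi_t=1$ if $z_t$ is a calibration point and $\xi_t=0$ otherwise. By exchangeability, $\xi$ is uniform on $\Omega$ and independent of the sorted list.

Fix the list. Every point with score strictly below $s(z_t)$ precedes $z_t$. Hence $H_t:=H(z_t;\mathcal C)$ is a function of $\xi_1,\dots,\xi_{t-1}$.

**Step 2: Rearrangement.** We fill $L$ slots, placing accepted points from the left and rejected points from the right. Formally, let $a_t=H_1+\dots+H_t$, with $a_0=0$, and set

$$\tau(t)=\begin{cases}a_t&\text{if }H_t=1,\\L+1-(t-a_t)&\text{if }H_t=0,\end{cases}\qquad\eta_{\tau(t)}=\xi_t.$$

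The map $\tau$ is a permutation of $\{1,\dots,L\}$, so $\eta\in\Omega$. The position $\tau(t)$ is determined by $\xi_1,\dots,\xi_{t-1}$. Thus $\xi$ can be recovered from $\eta$ recursively, through $\xi_t=\eta_{\tau(t)}$. The map $\xi\mapsto\eta$ is therefore a bijection of the finite set $\Omega$, and $\eta$ is uniform.

The first $a_L$ slots hold exactly the accepted points. Consequently,

$$\hat\Theta-\Theta_m=\Gamma_\eta(a_L)\le\max_j\Gamma_\eta(j),\tag{7}$$

which proves (b).

**Step 3: The i.i.d. case.** Draw the test points independently from $P$. Let $p_1<\dots<p_n$ be the positions of the ones in $\eta$, and put $p_0=0$ and $p_{n+1}=L+1$. The first $a_L$ slots contain $M$ ones, so

$$p_M/L\le a_L/L\le p_{M+1}/L.\tag{8}$$

Let $m\to\infty$. By the law of large numbers given $\mathcal C$, we have $a_L/L=(M+m\Theta_m)/L\to\Theta$ almost surely. The set $\{p_1,\dots,p_n\}$ is a uniform $n$-subset of $\{1,\dots,L\}$, so $(p_j/L)_j\Rightarrow(W_{(j)})_j$.

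The vector $(M,\Theta,a_L/L,(p_j/L)_j)$ is bounded and so has a subsequential weak limit. Condition (8) defines a closed set, and therefore holds in the limit. This gives (5). Finally, (5) implies

$$\hat\Theta-\Theta\le M/n-W_{(M)}\le D_n^+,\qquad\Theta-\hat\Theta\le W_{(M+1)}-M/n\le D_n,$$

where both statistics are computed from the $W_{(j)}$. ∎

### A.3 Proof of the Exact Worst Case (Theorem 3)

**Step 1: Part (b).** We keep the notation of Appendix A.2. Here $k(x)=\lfloor nx\rfloor+1$, and the $t$-th sorted input is $(t-1)/L$. Since $\Gamma_\xi(j)=\frac L{nm}\big(\sum_{i\le j}\xi_i-nj/L\big)$, rule (2) becomes

$$H_t=\mathbf 1\{\Gamma_\xi(t-1)\le0\}.$$

Let $d_i=\Gamma_\xi(i)-\Gamma_\xi(i-1)$, and define

$$R_t=\sum_{i\le t}H_id_i,\qquad Q_t=-\sum_{i\le t}(1-H_i)d_i.$$

Then $\Gamma_\xi(t)=R_t-Q_t$. At step $t$, only $R$ moves if $R_{t-1}\le Q_{t-1}$, and only $Q$ moves otherwise. The previous maximum is always retained, so $\max\{R_t,Q_t\}$ is nondecreasing. Its final value is $R_L=Q_L$, because $\Gamma_\xi(L)=0$.

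By the construction of $\eta$, and since $\Gamma_\eta(L)=0$,

$$\Gamma_\eta(a_t)=R_t,\qquad\Gamma_\eta\big(L-(t-a_t)\big)=Q_t.$$

As $t$ runs from $0$ to $L$, these arguments cover $\{0,\dots,L\}$. Hence $\max_j\Gamma_\eta(j)=R_L=\Gamma_\eta(a_L)$, and (7) is an equality for every string.

**Step 2: Part (a).** Draw $X_1,\dots,X_n$ i.i.d. uniform, and round them down to multiples of $1/L$. With probability tending to one as $L\to\infty$, the rounded points are distinct. Given this event, they form a uniform sample without replacement from the grid. Taking the remaining grid points as the test set gives the model of part (b).

Almost surely, the $X_i$ are distinct and no $nX_i$ is an integer. So rounding does not change $\hat\Theta$ for large $L$. The acceptance indicator on the diagonal $y=x$ is a step function with at most $2n$ jumps, and rounding changes it on a set of length at most $n/L$. Hence $\Theta_m\to\Theta$. Since $D^+_{n,m}\Rightarrow D_n^+$ as $m\to\infty$, part (a) follows from part (b). ∎

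### A.4 Proof of the Convergence Rate and Variance Bound (Theorem 5)

Let $\varphi=\Phi'$ and $\sigma(u)=\sqrt{2u(1-u)/n}$, so that $\omega=2n\sigma$. We will use

$$\sup_yy^2\varphi(y)<0.3,\qquad\int\frac{dP}{\sqrt{u(1-u)}}=\pi.$$

Since $J_x$ is closed downward and $F$ is continuous, $v(z)-u(z)=b(z)\mu(I(z))$. For fixed $z$, the count $T(z)$ is therefore binomial with mean $\lambda(z)=2n|v(z)-u(z)|$.

Extend the normalized ranks to all $z$ by

$$(2n+1)\hat u(z)=\begin{cases}1+\#\{j:s(Z_j)<s(z)\}&\text{if }b(z)=-1,\\2n-\#\{j:s(Z_j)>s(z)\}&\text{if }b(z)=+1.\end{cases}$$

Almost surely, $\hat u(Z_i)=\hat u_i$. We pass from $\theta$ to $\tilde\theta$ through three intermediate quantities:

$$\begin{aligned}\theta_1&=\tfrac12+\int\chi(u)\,b\,\Psi\big(\lambda/\omega(u)\big)\,dP,\\ \theta_2&=\tfrac12+\int\chi(u)\,b\,\Psi\big(T/\omega(u)\big)\,dP,\\ \theta_3&=\tfrac12+\int\chi(\hat u)\,b\,\Psi\big(T/\omega(\hat u)\big)\,dP.\end{aligned}$$

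An integrand is taken to be zero where its factor $\chi$ vanishes. Norms $\|\cdot\|_p$ are over the pooled sample.

**Step 1: From $\theta$ to $\theta_1$.** By (2) and (3), the coverage indicator of the test point is

$$\mathbf 1\{B<k_-\}\mathbf 1\{B\ge A\}+\mathbf 1\{B<k_+\}\mathbf 1\{B<A\}.$$

Almost surely, $B<k$ if and only if $u\le U_{(k)}$. Here $U_{(k)}$ are the uniform order statistics obtained from $\mathcal C_c$, with $U_{(n+1)}=1$. The variable $U_{(k)}$ has mean $k/(n+1)$ and variance at most $1/(4n)$.

Replace $\mathbf 1\{B<k_-\}$ by $\mathbf 1\{u\le\varepsilon\}$ and $\mathbf 1\{B<k_+\}$ by $\mathbf 1\{u<1-\varepsilon\}$. This changes the expectation by at most

$$\mathbb E|U_{(k_-)}-\varepsilon|+\mathbb E|U_{(k_+)}-(1-\varepsilon)|\le n^{-1/2}+2/n.$$

The new expectation is $\varepsilon+\int\chi(u)\,\mathbb P(B(z)<A(x))\,P(dz)$.

Fix $z$ with $0<u<1$. Then $B\sim\mathrm{Bin}(n,u)$ and $A'=A-\mathbf 1\{\infty\in J_x\}\sim\mathrm{Bin}(n,v)$ are independent. The event $B<A$ is either $A'-B>0$ or $A'-B\ge0$. Let $\bar\sigma^2=(u(1-u)+v(1-v))/n$.

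For independent centered summands $\zeta_j$, the Berry–Esseen inequality bounds the Kolmogorov distance between their standardized sum and $N(0,1)$ by $0.56\sum_j\mathbb E|\zeta_j|^3/(\sum_j\mathbb E\zeta_j^2)^{3/2}$ (Shevtsova, 2010). Here $|\zeta_j|\le1$, so

$$\big|\mathbb P(B<A)-\Phi((v-u)/\bar\sigma)\big|\le\frac{0.56}{n\bar\sigma}\le\frac{0.56}{\sqrt{nu(1-u)}}.$$

Both $\bar\sigma^2$ and $\sigma(u)^2$ are at least $u(1-u)/n$, and they differ by at most $|v-u|/n$. For $v\ne u$, the derivative of $t\mapsto\Phi((v-u)/\sqrt t)$ is at most $0.15/(|v-u|\sqrt t)$ in absolute value. Replacing $\bar\sigma$ by $\sigma(u)$ thus costs at most $0.15/\sqrt{nu(1-u)}$.

Finally, $\varepsilon+\int\chi(u)\Phi((v-u)/\sigma(u))\,dP=\theta_1$. Hence

$$|\theta-\theta_1|\le\frac{1+0.71\pi}{\sqrt n}+\frac2n\le\frac{3.24}{\sqrt n}+\frac2n.\tag{9}$$

**Step 2: From $\theta_1$ to $\theta_2$.** Fix $z$. If $\lambda=0$, then $T=0$ almost surely and $z$ contributes nothing. Otherwise let $f(t)=\Psi(t/\omega(u))$. Then $|f''(t)|\le0.3/(\omega(u)t)$ for $t>0$, and Taylor's formula gives

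$$|f(T)-f(\lambda)-f'(\lambda)(T-\lambda)|\le\frac{0.3}{\omega(u)}\Lambda,\qquad\Lambda=\int_\lambda^T\frac{T-t}{t}\,dt=T\log\frac T\lambda-T+\lambda.$$

The two Chernoff bounds for a binomial variable give $\mathbb P(\Lambda>t)\le2e^{-t}$, so $\|\Lambda\|_2\le2$. By Minkowski's integral inequality, the integrated remainder has $L^2$ norm at most $0.6\pi/\sqrt{8n}\le0.67/\sqrt n$.

The integrated linear term equals $\frac1{2n}\sum_j\big(g(s(Z_j))-\mathbb Eg(s(Z))\big)$, where

$$g(t)=\int\chi(u)\,b\,\frac1{\sigma(u)}\varphi\Big(\frac{v-u}{\sigma(u)}\Big)\mathbf 1\{t\in I(z)\}\,P(dz).$$

We claim that $|g|\le1$. Let $q=F(t)$ and $y(u)=(u-q)/\sigma(u)$. If $t\in I(z)$, then $u\le q\le v$ when $b=+1$, and $v\le q\le u$ when $b=-1$. In both cases $|v-u|\ge|q-u|$. Since $u(Z)$ is uniform,

$$-\int_q^1\frac{\varphi(y(u))}{\sigma(u)}\,du\ \le\ g(t)\ \le\ \int_0^q\frac{\varphi(y(u))}{\sigma(u)}\,du.$$

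Direct differentiation gives

$$y'(u)=\frac{u(1-q)+q(1-u)}{2u(1-u)\,\sigma(u)}\ge\frac1{2\sigma(u)},$$

because the numerator is at least $\min\{u,1-u\}$. On each of the two ranges $y$ has constant sign, so each integral is at most $2\int_0^\infty\varphi=1$. This proves the claim.

The linear term thus has $L^2$ norm at most $1/\sqrt{2n}$, and

$$\|\theta_2-\theta_1\|_2\le1.38/\sqrt n.\tag{10}$$

**Step 3: From $\theta_2$ to $\theta_3$.** Let $D_{2n}$ be the Kolmogorov statistic of $u(Z_1),\dots,u(Z_{2n})$. By (4),

$$\|D_{2n}\|_2^2\le\int_0^\infty\min\{1,2e^{-4nt}\}\,dt=\frac{1+\log2}{4n}\le\frac{0.66^2}{n}.$$

For $P$-almost every $z$, we have $|\hat u-u|\le\kappa:=D_{2n}+1/(2n)$. So $\chi(\hat u)\ne\chi(u)$ only if $u$ is within $\kappa$ of $\varepsilon$ or $1-\varepsilon$. Since $|\Psi|\le1/2$, replacing $\chi(u)$ by $\chi(\hat u)$ in $\theta_2$ costs at most $2\kappa$. This has $L^2$ norm at most $1.32/\sqrt n+1/n$.

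It remains to replace $\omega(u)$ by $\omega(\hat u)=\sqrt r\,\omega(u)$ where $\chi(\hat u)=1$. Here $r=\hat u(1-\hat u)/(u(1-u))$. Concavity gives $\Psi(cy)\ge c\Psi(y)$ for $y\ge0$ and $c\in[0,1]$. Taking $c=\min\{\sqrt r,1/\sqrt r\}$, we obtain

$$|\Psi(y/\sqrt r)-\Psi(y)|\le\tfrac12(1-c)\le\tfrac12\min\{1,|r-1|\},\qquad|r-1|\le\frac{|\hat u-u|}{u(1-u)}.$$

For fixed $z$, $(2n+1)\hat u$ is a $\mathrm{Bin}(2n,u)$ variable plus a constant in $\{0,1\}$. Hence $\mathbb E(\hat u-u)^2\le u(1-u)/(2n)+1/(2n)^2$. With $\gamma^2=1/(2nu(1-u))$, this yields

$$\mathbb E\min\{1,|r-1|\}^2\le\min\{1,\gamma^2+\gamma^4\}\le2\gamma^2.$$

By Minkowski's integral inequality, this replacement costs at most $\pi/(2\sqrt n)$ in $L^2$. Thus

$$\|\theta_3-\theta_2\|_2\le2.90/\sqrt n+1/n.\tag{11}$$

**Step 4: From $\theta_3$ to $\tilde\theta$.** Define

$$H^\pm(z)=2\cdot\mathbf 1\{b(z)=\pm1\}\,\chi(\hat u(z))\,\Psi\big(T(z)/\omega(\hat u(z))\big)\in[0,1].$$

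When $b(z)=-1$, both $T(z)$ and $\hat u(z)$ depend only on the pooled scores below $s(z)$. When $b(z)=+1$, they depend only on those above it. So $H^-$ is ascending and $H^+$ is descending.

Write $H^\pm=\int_0^1\mathbf 1\{H^\pm>t\}\,dt$, and apply Theorem 2(a) to each of these binary rules with sample size $2n$. By Minkowski's inequality, the difference between the sample average and the $P$-integral of $H^\pm$ has $L^p$ norm at most $\|D_{2n}\|_p$. Now $\tilde\theta-\frac12$ and $\theta_3-\frac12$ are the sample average and the $P$-integral of $(H^+-H^-)/2$. Therefore

$$\|\tilde\theta-\theta_3\|_p\le\|D_{2n}\|_p\qquad(p\ge1).\tag{12}$$

**Step 5: Combining the bounds.** Adding (9)–(12) gives $\|\tilde\theta-\theta\|_2\le8.18/\sqrt n+3/n$. This is at most $9/\sqrt n$ for $n\ge81$. For $n<81$ the claim holds because $\tilde\theta,\theta\in[0,1]$.

For the tail bound, let $p\ge2$, and let $C$ denote absolute constants.

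- Inequality (4) gives $\|D_{2n}\|_p\le C\sqrt{p/n}$.
- In Step 2, $\|\Lambda\|_p\le Cp$, and Hoeffding's inequality bounds the $L^p$ norm of the linear term by $C\sqrt{p/n}$.
- In Step 3, Bernstein's inequality gives $\|\hat u-u\|_p\le C(\sqrt{pu(1-u)/n}+p/n)$. Hence $\|\min\{1,|r-1|\}\|_p\le\min\{1,C(\sqrt p\,\gamma+p\gamma^2)\}\le C\sqrt p\,\gamma$.

Repeating Steps 2–4 in $L^p$ gives $\|\tilde\theta-\theta\|_p\le Cp/\sqrt n$. Markov's inequality with $p=\max\{2,\log(1/\beta)\}$ completes the proof. ∎

### A.5 Proof of the Lower Bounds (Proposition 6)

**Part (a).** Let $X\sim\mathrm{Bernoulli}(p)$, and let $Y$ be independent of $X$ and uniform on $\mathcal Y=[0,1]$. Take $s(x,y)=y$, Lebesgue size, and $\mathcal S(x)=\delta+(1+x)/3$. The score is independent of $X$, so Assumption 5.1 holds.

By (3), $\theta=(1-p)t_0+pt_1$, where

$$t_x=\frac{\mathbb E\,\mathrm{clip}\big(\mathrm{Bin}(n,(1+x)/3);k_-,k_+\big)}{n+1}.$$

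These numbers do not depend on $p$, and $t_1-t_0\to\min\{1/3,1-2\varepsilon\}>0$. Estimating $\theta$ is thus equivalent to estimating $p$ from $2n$ Bernoulli trials, with the error multiplied by $t_1-t_0$. The minimax root mean squared error for that problem is $1/(2(1+\sqrt{2n}))$ (Hodges & Lehmann, 1950).

**Part (b).** For $j\in\{0,1\}$, let $Y=X$ have CDF $F_j(x)=x+jx(1-x)/\sqrt n$ on $[0,1)$. The $\chi^2$ divergence of $F_1$ from $F_0$ is $1/(3n)$. For $2n$ observations it is at most $e^{2/3}-1<1$, so the total variation distance is at most $1/2$.

By the central limit theorem and dominated convergence, the marginal coverage under $F_j$ satisfies

$$\int\mathbb P\big(\mathrm{Bin}(n,F_j(x))\le nx\big)\,dF_j(x)\ \longrightarrow\ \int_0^1\Phi\big(-j\sqrt{x(1-x)}\big)\,dx.$$

The two limits differ by at least $\varphi(1/2)\,\pi/8>0.13$. For large $n$, no estimate can be within $0.06$ of both coverages. The probabilities of an error of at least $0.06$ under the two laws therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
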